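# Independent Learning in Quasiconvex–Quasiconcave Games: The Oracle Complexity of Sion's Minimax Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the deterministic oracle complexity of finding an $\epsilon$-saddle point of a quasiconvex–quasiconcave function. It is $\tilde\Theta(\min\{d,\epsilon^{-2}\})$ for Lipschitz payoffs in dimension $d$, and $\tilde\Theta(\epsilon^{-1})$ for smooth payoffs in high dimension. These are the optimal rates for convex–concave games, although iterate averaging and the Minty condition both fail in the larger class. The rates are attained by two independent learners, each of which sees only the payoff and its own direction of improvement. The best general bounds we know of from earlier techniques come from nesting two quasiconvex solvers, which squares the Lipschitz complexity. Our method applies the two-timescale argument of Daskalakis, Foster and Golowich at a sequence of geometrically shrinking scales.

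## 1 Introduction

Sion's minimax theorem (Sion, 1958) guarantees a saddle point in every continuous zero-sum game on compact convex sets whose payoff is quasiconvex for the minimizer and quasiconcave for the maximizer. It covers fractional objectives, von Neumann's (1945) model of an expanding economy, and all increasing continuous transformations of convex–concave games.

The algorithmic theory is much narrower. For convex–concave payoffs, the optimal number of first-order queries is of order $\epsilon^{-2}$ in the Lipschitz case, $\epsilon^{-1}$ in the smooth case, and nearly linear in the dimension when the dimension is small (Nemirovski and Yudin, 1983; Nemirovski, 2004; Ouyang and Xu, 2021). The standard proofs add the two players' linearized regrets and average the iterates. Quasiconvexity supports neither step. To our knowledge, it has remained open whether these rates hold under Sion's hypotheses.

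Our starting point is the work of Daskalakis, Foster and Golowich (2020) on policy gradient methods in stochastic games. They showed that a separation of timescales can take the place of averaging. If one player barely moves while the other adapts, then the payoff that the fast player achieves measures how exploitable the slow player's current strategy is. They also showed that von Neumann's ratio game violates the Minty condition, on which many analyses of nonconvex games rest. The ratio game satisfies Sion's hypotheses, which suggests trying their argument on the whole class.

We show that the argument, applied recursively, recovers all three classical rates. The table omits logarithmic factors.

| Regime | Convex–concave, optimal | Sion, by nesting | Sion, this paper |
|---|---|---|---|
| Lipschitz | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-2}$ |
| Smooth | $\epsilon^{-1}$ | $\epsilon^{-3}$, given an $\epsilon^{-1}$ inner solver | $\epsilon^{-1}$ |
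| Low dimension | $d_x+d_y$ | $d_xd_y$ | $d_x+d_y$ |

## 2 Preliminaries

A *min-player* chooses $x\in\mathcal X\subset\mathbb R^{d_x}$, a *max-player* chooses $y\in\mathcal Y\subset\mathbb R^{d_y}$, and the former pays $f(x,y)$ to the latter. Both sets are nonempty, compact and convex, with diameter at most $D$. We put $d=d_x+d_y$. A function is *quasiconvex* if its sublevel sets are convex, and *quasiconcave* if its negative is quasiconvex.

**Minimax value.** Let $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$ and $\Psi(y)=\min_{x\in\mathcal X}f(x,y)$. We use Sion's theorem in the following form. If $f$ is continuous, quasiconvex in $x$ and quasiconcave in $y$, then for every nonempty compact convex $\mathcal C\subseteq\mathcal X$,
$$\min_{x\in\mathcal C}\Phi(x)=\max_{y\in\mathcal Y}\min_{x\in\mathcal C}f(x,y).\tag{1}$$
For $\mathcal C=\mathcal X$, this number is the *value* $v$. A pair $(x,y)$ is an *$\epsilon$-saddle point* if $\Phi(x)-\Psi(y)\le\epsilon$.

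**Additional notation.** Norms are Euclidean, $B(x,r)$ is a closed ball, and $\mathcal P_{\mathcal K}$ is the projection onto a closed convex set $\mathcal K$. We fix $r_0\in(0,D]$ and write $\mathcal X^+,\mathcal Y^+$ for the closed $r_0$-neighborhoods of $\mathcal X,\mathcal Y$. The notation $O(\cdot)$ hides universal constants.

## 3 Independent Learning

**Learning protocol.** In each round the players choose $(x,y)\in\mathcal X\times\mathcal Y$, and both observe $f(x,y)$. The min-player privately receives a unit vector $a$, and the max-player a unit vector $b$, such that
$$\begin{aligned}
\langle a,z-x\rangle&\le0&&\text{for all }z\in\mathcal X^+\text{ with }f(z,y)<f(x,y),\\
\langle b,w-y\rangle&\ge0&&\text{for all }w\in\mathcal Y^+\text{ with }f(x,w)>f(x,y).
\end{aligned}\tag{2}$$
We call these vectors *normals*. This is the usual oracle of quasiconvex optimization (Greenberg and Pierskalla, 1973; Nesterov, 1984; Kiwiel, 2001).

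Under Assumption 1 below, normals exist by the separation theorem. If $f$ is differentiable and $g=\nabla_xf(x,y)\ne0$, then $a=g/\|g\|$, because every direction $e$ with $\langle g,e\rangle<0$ must satisfy $\langle a,e\rangle\le0$. For convex–concave $f$, a first-order oracle supplies normals: normalize the subgradient, or return any unit vector if it vanishes.

A protocol is *independent* if each player acts only on its own observations and on parameters agreed in advance. In particular, neither player sees the other's strategies.

**Our question: the cost of quasiconvexity.**

> *Does finding a saddle point under Sion's hypotheses take more queries than it does in a convex–concave game?*

There is a simple baseline. The function $\Phi$ is quasiconvex, and the normal at an approximate best response gives a cut for $\Phi$. One can therefore run one quasiconvex solver inside another, at the product of their costs. Smoothness of $f$ does not directly help the outer solver, since $\Phi$ need not be smooth.

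**Challenges.** The ratio game $\langle x,Ry\rangle/\langle x,Sy\rangle$, played on simplices with a positive denominator, can violate the Minty condition (Daskalakis et al., 2020, Proposition 2). Gradient dominance can fail as well, as $f(x,y)=x^3$ on $[-1,1]^2$ shows. The reduction to online learning (Freund and Schapire, 1999) also breaks down.

**Proposition 1.** *There is a $2\times2$ ratio game with $v=0$, and a periodic sequence of plays, such that both players have zero regret after every period, yet $\Phi=1$ at every iterate and $\Phi=1/2$ at the average iterate.*

## 4 Main Result

**Assumptions.** As is customary in quasiconvex optimization, we ask for regularity slightly beyond the feasible sets.

**Assumption 1.** The function $f:\mathcal X^+\times\mathcal Y^+\to\mathbb R$ is $L$-Lipschitz in each argument, quasiconvex in $x$, and quasiconcave in $y$.

We call $f$ *$\ell$-smooth* if it also has an $\ell$-Lipschitz gradient on this domain. Ratio games satisfy both conditions for a suitable $r_0$.

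**Theorem 1.** *Suppose Assumption 1 holds. Let $0<\epsilon\le Lr_0$ and $\Lambda=\lceil\log_2(4LD/\epsilon)\rceil$. There are deterministic independent protocols that find an $\epsilon$-saddle point within the following numbers of rounds:*

1. *$O\big(\min\{d,\ L^2D^2/\epsilon^2\}\cdot\Lambda^3\big)$ in general;*
2. *$O\big((\ell D^2/\epsilon)\cdot\Lambda^3\big)$ if $f$ is $\ell$-smooth and $\epsilon\le\ell r_0^2$.*

We make four comments on this result.

- **Both bounds are optimal up to the factor $\Lambda^3$**, even among centralized deterministic algorithms. Minimizing an $L$-Lipschitz convex function on a $d$-dimensional ball takes $\Omega(\min\{d,L^2D^2/\epsilon^2\})$ first-order queries (Nemirovski and Yudin, 1983). Smooth convex–concave problems on balls, with bilinear coupling and $L=O(\ell D)$, take $\Omega(\ell D^2/\epsilon)$ queries in sufficiently high dimension (Ouyang and Xu, 2021). Both classes satisfy our assumptions.
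- The protocols never use the length of a gradient. After the first round, payoffs are only compared with a common threshold.
- In the dimension-free protocols, each player stores a constant number of vectors. An update either projects onto its strategy set intersected with at most three halfspaces, or minimizes a linear function over its strategy set intersected with a ball.
- As in Daskalakis et al. (2020), the players must agree on who is slow. One run produces the slow player's strategy, and a second run exchanges the roles.

**Overview of techniques.** The players fix a threshold $c$ and compete over which side of it the payoff falls on. Only the loser updates. The following definition records what the loser must learn.

**Definition 1.** A *$(\delta,\rho)$-duel of length $q$* is an independent $q$-round protocol. Its inputs are a common threshold $c$, private points $x\in\mathcal X$ and $y\in\mathcal Y$, and step sizes $\eta_x,\eta_y\in(0,\rho]$. It determines points $\tilde x\in\mathcal X\cap B(x,\eta_x)$ and $\tilde y\in\mathcal Y\cap B(y,\eta_y)$, and a loser known to both players. The loser obtains a set $H$, given by one non-strict linear inequality, with the following property.

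- If the min-player loses, then $H\supseteq\{z\in\mathcal X:f(z,\tilde y)\le c-\delta\}$, and $\|z-x\|\ge\eta_x$ for all $z\in H\cap\mathcal X$.
- If the max-player loses, then $H\supseteq\{w\in\mathcal Y:f(\tilde x,w)\ge c+\delta\}$, and $\|w-y\|\ge\eta_y$ for all $w\in H\cap\mathcal Y$.

**Lemma 1.** *Suppose Assumption 1 holds and $0<\delta\le Lr_0$.*

1. *There is a $(\delta,\delta/L)$-duel of length one.*
2. *If $f$ is $\ell$-smooth and $\delta\le\ell r_0^2$, there is a $(\delta,\frac1{24}\sqrt{\delta/\ell})$-duel of length $\lceil\log_2(LD/\delta)\rceil+6$.*

The second part is delicate because the normal of a smooth function can turn arbitrarily fast where the gradient is small. We show that a large disagreement between two normals itself yields a deep cut.

The next theorem turns any duel into a learning algorithm.

**Theorem 2.** *Suppose Assumption 1 holds and a $(\delta,\rho)$-duel of length $q$ is available, where $\delta\le LD$ and $\rho\le D$. For every integer $K\ge1$, an independent protocol finds $p\in\mathcal X$ with*
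$$\Phi(p)\le v+(2K+3)\delta+2^{-K}LD$$
*within $O\big(q\,(D/\rho)^2\,(K+\log(2LD/\delta))\big)$ rounds.*

Divide time into windows, in each of which the max-player loses about $(D/\rho)^2$ duels. After so many losses, no fixed $y$ can earn $c+\delta$ against all the strategies that the min-player used in the window. If those strategies lie within $\epsilon/L$ of each other, each has worst-case payoff at most $c+\delta+\epsilon$. This is the two-timescale argument. Waiting for such a quiet window, however, can take $(LD/\epsilon)^2$ windows in our analysis, which is no better than nesting.

We therefore draw a weaker conclusion from a much milder separation. By (1), the *convex hull* of the strategies in any window contains a good strategy, although we do not know its weights. Suppose a good strategy is known to lie in a ball of radius $R$. We make the min-player slow enough that, in one of sixteen windows, it stays inside a ball of radius $R/2$. This smaller ball then contains a strategy that is almost as good, and we repeat. The min-player slows down as $R$ shrinks, while the max-player keeps its pace.

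In low dimension, the same argument halves the dimension of the search region in place of its radius.

## 5 Discussion

### 5.1 Toward Removing the Logarithmic Factors

The logarithms in the dimension-free Lipschitz bound come from the loss of $2\delta$ at each halving. They are unnecessary if only the value is wanted.

**Proposition 2.** *Suppose Assumption 1 holds with $r_0=D$, and let $0<\epsilon\le LD$. An independent protocol computes $v$ to within $\epsilon$ in $O(L^2D^2/\epsilon^2)$ rounds.*

In convex–concave games, averaging delivers optimal strategies at this same cost.

**Open Problem 1.** *Under Assumption 1, can an $\epsilon$-saddle point be found with $O(L^2D^2/\epsilon^2)$ queries?*

### 5.2 Related Work

**Quasiconvex optimization and games.** Nesterov (1984) obtained the $\epsilon^{-2}$ rate for a single quasiconvex minimizer; see also Kiwiel (2001) and Hazan, Levy and Shalev-Shwartz (2015). Lemma 2(1) below is the standard inequality of that literature. Barron, Goebel and Jensen (2010) study continuous-time best-response dynamics beyond convex–concave payoffs, extending Hofbauer and Sorin (2006). Those dynamics presuppose exact best responses. Fractional problems with a known numerator and denominator can be reduced to parametric convex problems (Dinkelbach, 1967). Our protocols need no such representation.

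**Nonconvex minimax optimization.** The two-timescale analysis of Daskalakis et al. (2020) builds on Lin, Jin and Jordan (2020). It gives an $\epsilon^{-10}$ bound under two-sided gradient dominance and, unlike ours, allows stochastic gradients. Other tractable classes are defined by two-sided Polyak–Łojasiewicz inequalities (Yang, Kiyavash and He, 2020) or by the Minty condition (Anagnostides, Farina, Sandholm and Zhang, 2025). Pan, Zheng and Li (2026) give optimal deterministic bounds for stationary points of nonconvex–concave problems. None of these classes contains Sion's.

**Algorithmic ingredients.** Updating only the loser is an extreme form of the "win or learn fast" rule of Bowling and Veloso (2002). Our fast player runs the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954). Our slow player uses the anchored projections of Haugazeau (1968), which also appear in restricted-memory level methods (Ben-Tal and Nemirovski, 2005). Appendix C uses the center-of-gravity method (Levin, 1965; Newman, 1965). The new ingredients are the repeated localization through (1) and the smooth duel.

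### 5.3 Future Directions

Our results assume exact feedback and Euclidean geometry. It would be useful to identify noise models under which the rates persist, and to develop an entropic version for simplices. The low-dimensional protocol uses exact centroids, so we claim only a query bound for it. An implementation with low arithmetic cost is a further question.

## A Proofs from Sections 3 and 4

Every statement about one player has a counterpart for the other, obtained by exchanging the players and negating $f$, the threshold and the normals.

### A.1 Proof of Theorem 1

Take $K=\Lambda$ and $\delta=\epsilon/(16\Lambda)$ in Theorem 2. Since $\Lambda\ge2$, we have $(2K+3)\delta\le\epsilon/4$. Also $2^{-K}LD\le\epsilon/4$. Hence $\Phi(p)\le v+\epsilon/2$. A second run with the roles exchanged gives $p'\in\mathcal Y$ with $\Psi(p')\ge v-\epsilon/2$, so $(p,p')$ is an $\epsilon$-saddle point.

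Since $\log(2LD/\delta)=O(\Lambda)$, the two runs take $O(q\Lambda D^2/\rho^2)$ rounds. Both duels of Lemma 1 have $\rho\le r_0\le D$.

- The first duel has $q=1$ and $D^2/\rho^2=O(\Lambda^2L^2D^2/\epsilon^2)$.
- The second has $q=O(\Lambda)$ and $D^2/\rho^2=O(\Lambda\ell D^2/\epsilon)$.

This proves both dimension-free bounds. The bound $O(d\Lambda^3)$ is needed only when $d\le L^2D^2/\epsilon^2$. In that case $\log d=O(\Lambda)$, and the bound follows from Theorem 3 in Appendix C. ∎

### A.2 Proof of Proposition 1

Parameterize each player's mixed strategies by $[-1,1]$, and let
$$f(x,y)=h(x)\,y,\qquad h(x)=\frac{2x+1}{x+2}.$$
The numerator $(2x+1)y$ and the positive denominator $x+2$ are affine in each variable, so this is a ratio game. We have $\Phi=|h|$, and thus $v=\Phi(-1/2)=0$.

Let play cycle through the four points $(\pm1,\pm1)$. Since $h(\pm1)=\pm1$, the total payoff over a period is zero. The total payoff of every fixed deviation by either player is also zero, so both regrets vanish. Finally, $\Phi(\pm1)=1$ and $\Phi(0)=1/2$. ∎

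### A.3 Supporting Lemmas

**Lemma 2 (Margins).** *Fix $y\in\mathcal Y$, $z\in\mathcal X$ and $0<\gamma\le Lr_0$, and write $F=f(\cdot,y)$. Let $u\in\mathcal X$ satisfy $F(u)\ge F(z)+\gamma$, and let $a$ be a normal at $(u,y)$.*

1. *We have $\langle a,u-z\rangle\ge\gamma/L$.*
2. *Suppose $f$ is $\ell$-smooth, $0<r\le r_0$ and $\ell r^2/2<\gamma$. Let $e$ be a unit vector with $\nabla F(z)=\|\nabla F(z)\|e$. Then $\langle a,u-z\rangle\ge\frac r2\|a-e\|$.*

**Proof.** For $0\le s<\gamma/L$, the point $z+sa$ lies in $\mathcal X^+$ and satisfies $F(z+sa)<F(u)$. By (2), $\langle a,u-z\rangle\ge s$. Letting $s\uparrow\gamma/L$ proves the first claim.

For the second, let $\|w\|\le r$ and $\langle e,w\rangle\le0$. Smoothness gives $F(z+w)\le F(z)+\ell r^2/2<F(u)$, so (2) yields
$$\langle a,u-z\rangle\ge\langle a,w\rangle.$$
Put $t=\langle a,e\rangle$. If $t\le0$, take $w=ra$ and use $\|a-e\|\le2$. If $0<t<1$, take $w=r(a-te)/\sqrt{1-t^2}$, which gives
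$$\langle a,w\rangle=r\sqrt{1-t^2}\ge r\sqrt{1-t}=\frac r{\sqrt2}\|a-e\|.$$
If $t=1$, take $w=0$. ∎

**Proof of Lemma 1, part 1.** The players play $(\tilde x,\tilde y)=(x,y)$. The min-player loses if $f(x,y)\ge c$, and the max-player loses otherwise. In the first case, set
$$H=\{z:\langle a,x-z\rangle\ge\delta/L\}.$$
Lemma 2(1) gives the required inclusion, and every point of $H$ is at distance at least $\delta/L\ge\eta_x$ from $x$. The second case is symmetric. ∎

**Proof of Lemma 1, part 2.** Put $r=\frac12\sqrt{\delta/\ell}$, so that $\rho=r/12$ and $r\le r_0$. Let $U=\mathcal X\cap B(x,\eta_x)$.

*Choosing the loser.* The players first play $(x,y)$ and receive normals $a_0,b_0$. They then play
$$\tilde x\in\arg\min_{z\in U}\langle a_0,z\rangle,\qquad \tilde y\in\arg\max_{w\in\mathcal Y\cap B(y,\eta_y)}\langle b_0,w\rangle.$$
The min-player loses if $f(\tilde x,\tilde y)\ge c$, and the max-player loses otherwise. By symmetry we treat only the first case. The max-player then repeats $\tilde y$ for the rest of the duel. Write
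$$F=f(\cdot,\tilde y),\qquad G=\{z\in\mathcal X:F(z)\le c-\delta\}.$$

The vector $g=\nabla_xf(x,y)$ is a nonnegative multiple of $a_0$, so $\langle g,z-\tilde x\rangle\ge0$ for $z\in U$. Moreover, $\|\nabla F-g\|\le\sqrt2\,\ell\rho$ on $U$, and $U$ has diameter at most $2\rho$. Integrating along the segment from $\tilde x$ to $z$ gives
$$F(z)\ge F(\tilde x)-2\sqrt2\,\ell\rho^2\ge c-\delta/2\qquad\text{for all }z\in U.\tag{3}$$
It remains to find a linear inequality that holds on $G$ and fails everywhere on $U$.

*Probing.* For $k=1,2,\dots$, the min-player plays $u_k\in\arg\min_{z\in U}\langle a_{k-1},z\rangle$ and receives a normal $a_k$ at $(u_k,\tilde y)$. Here $u_1=\tilde x$ has already been played. Define
$$\varphi_k=\|a_k-a_{k-1}\|,\qquad m_k(z)=\langle a_k,u_k-z\rangle.$$
By the choice of $u_k$,
$$m_k(z)\le\langle a_k-a_{k-1},u_k-z\rangle\le2\rho\varphi_k\qquad\text{for all }z\in U.\tag{4}$$

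For $z\in G$, inequality (3) allows us to apply Lemma 2 with $\gamma=\delta/2$ at every $u_k$; note that $\ell r^2/2=\delta/8$. The vector $e$ in that lemma depends on $z$ but not on $k$. With the triangle inequality, we obtain for all $z\in G$
$$m_k(z)\ge\frac\delta{2L}\quad(k\ge1),\qquad m_k(z)+m_{k-1}(z)\ge\frac r2\varphi_k=6\rho\varphi_k\quad(k\ge2).\tag{5}$$

*Stopping.* The min-player stops at the first $k$ for which one of the following holds.

- **(A)** $2\rho\varphi_k<\delta/(2L)$. It takes $H=\{z:m_k(z)\ge\delta/(2L)\}$.
- **(B)** $k\ge2$ and $\varphi_k>\varphi_{k-1}/2$. It takes $H=\{z:m_k(z)+m_{k-1}(z)\ge6\rho\varphi_k\}$.

In both cases $G\subseteq H$ by (5). In case (A), inequality (4) gives $H\cap U=\emptyset$. In case (B), it gives $m_k+m_{k-1}\le2\rho(\varphi_k+\varphi_{k-1})<6\rho\varphi_k$ on $U$, so again $H\cap U=\emptyset$. Thus $H$ meets Definition 1.

As long as (B) has not occurred, $\varphi_k\le2^{2-k}$. Since $\rho\le D$, the min-player stops by $k=\lceil\log_2(LD/\delta)\rceil+5$. It fills any remaining rounds arbitrarily, so the duel has the stated fixed length and the players stay synchronized. ∎

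## B Two-Timescale Localization

### B.1 Algorithm

Let $W=\lfloor D^2/\rho^2\rfloor+1$. Each player keeps a current point, enters it in every duel, and changes it only after a loss. There are two update rules.

**Fast rule** (stated for the max-player). Use $\eta_y=\rho$. After a loss, set
$$y\leftarrow\mathcal P_{\mathcal Y\cap H}(y),$$
or keep $y$ if $\mathcal Y\cap H$ is empty. A *window* is a sequence of consecutive duels with a common threshold that ends with the max-player's $W$-th loss in the sequence.

**Slow rule** (stated for the min-player). The rule has an anchor $p\in\mathcal X$ and a radius $R\le D$. Start at $x=p$ and use $\eta_x=\min\{\rho,R/4\}$. Define
$$N(x)=\{z:\langle z-x,x-p\rangle\ge0\}.$$
Let $s$ be the min-player's point at the start of the current window. After a loss, set
$$x\leftarrow\mathcal P_{\mathcal X\cap H\cap N(x)\cap N(s)}(p).\tag{6}$$

The procedure $\mathrm{Halve}(p,R,u)$ runs sixteen consecutive windows at threshold $c=u+\delta$, with the min-player slow and the max-player fast. It returns the starting point $s$ of a window over which $\|x-p\|^2$ increased the least.

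The full protocol has three steps.

1. Compute $u_0\in[v,v+3\delta]$ by Lemma 4 below, and choose any $p_0\in\mathcal X$.
2. For $k=0,\dots,K-1$, set $p_{k+1}=\mathrm{Halve}(p_k,\,2^{-k}D,\,u_0+2k\delta)$.
3. Output $p_K$.

The thresholds and window boundaries depend only on the first payoff and on who lost each duel. Both players know these, so the protocol is independent.

### B.2 Technical Preliminaries

We use the standard projection inequality
$$\|y-w\|^2\ge\|y-\mathcal P_{\mathcal K}(y)\|^2+\|\mathcal P_{\mathcal K}(y)-w\|^2\qquad(w\in\mathcal K).\tag{7}$$

**Lemma 3 (The fast player certifies a hull).** *Suppose the max-player follows the fast rule during a window with threshold $c$, while the min-player enters arbitrary points. Let $\mathcal C$ be the convex hull of the points $\tilde x$ from the duels that the max-player lost. Then $\min_{\mathcal C}\Phi\le c+\delta$.*

**Proof.** Suppose some $w\in\mathcal Y$ satisfies $f(\tilde x,w)\ge c+\delta$ for all these points $\tilde x$. Then $w\in\mathcal Y\cap H$ at each of the $W$ losses. Each projection moves $y$ by at least $\rho$, so by (7) it decreases $\|y-w\|^2$ by at least $\rho^2$. This is impossible, because $W\rho^2>D^2$.

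Hence $\min_{x\in\mathcal C}f(x,w)<c+\delta$ for every $w\in\mathcal Y$. The claim follows from (1). ∎

**Lemma 4 (Finding the value).** *For any $c$, at most $2W$ duels suffice for both players to certify one of the inequalities $v\le c+\delta$ and $v\ge c-\delta$. Consequently, one initial round and at most $2W\lceil\log_2(2LD/\delta)\rceil$ duels suffice to find $u_0\in[v,v+3\delta]$.*

**Proof.** Let both players follow the fast rule until one has lost $W$ times. If this is the max-player, Lemma 3 gives $v\le c+\delta$. Otherwise, its counterpart for the min-player gives $v\ge c-\delta$.

Let $f_0=f(x_0,y_0)$ be the payoff in an arbitrary initial round. Since $\Psi(y_0)\le v\le\Phi(x_0)$, the value lies in $[\alpha,\beta]=[f_0-LD,f_0+LD]$. Test the midpoint $c$ of this interval. Set $\beta=c$ on the first outcome and $\alpha=c$ on the second. This preserves the invariant
$$\alpha-\delta\le v\le\beta+\delta.$$
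After $\lceil\log_2(2LD/\delta)\rceil$ tests we have $\beta-\alpha\le\delta$, and we take $u_0=\beta+\delta$. ∎

**Lemma 5 (The slow player halves the radius).** *Suppose some $z\in\mathcal X\cap B(p,R)$ has $\Phi(z)\le u$. Then $\mathrm{Halve}(p,R,u)$ is well defined and uses at most $17W+16$ duels. For its output $s$, some $z'\in\mathcal X\cap B(s,R/2)$ has $\Phi(z')\le u+2\delta$.*

**Proof.** Write $\pi(x)=\|x-p\|^2$. Expanding the square shows that
$$x'\in N(x)\iff\pi(x')\ge\pi(x)+\|x'-x\|^2.\tag{8}$$

We first show by induction that $z\in N(x)$ for every iterate $x$. This holds initially, since $N(p)$ is the whole space. At a loss of the min-player, $f(z,\tilde y)\le u=c-\delta$, so $z\in H$. By induction $z\in N(x)\cap N(s)$, because $s$ is also an iterate. The set in (6) therefore contains $z$, and the new iterate $x^+$ exists. By (7) and (8), $z\in N(x^+)$.

It follows that $\pi(x)\le\pi(z)\le R^2$ throughout. Each update satisfies $x^+\in N(x)\cap H\cap\mathcal X$, so
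$$\pi(x^+)\ge\pi(x)+\|x^+-x\|^2\ge\pi(x)+\eta_x^2.$$
Thus the min-player loses at most $R^2/\eta_x^2\le\max\{D^2/\rho^2,16\}\le W+16$ times. The max-player loses $16W$ times, which gives the bound on the number of duels.

The potential $\pi$ is nondecreasing and stays in $[0,R^2]$. It therefore increases by at most $R^2/16$ over the selected window. Every iterate $x$ of that window lies in $N(s)$, so (8) gives
$$\|x-s\|^2\le\pi(x)-\pi(s)\le R^2/16.$$
Since $\|\tilde x-x\|\le\eta_x\le R/4$, all the points $\tilde x$ of the window lie in the convex set $\mathcal X\cap B(s,R/2)$. By Lemma 3, their hull contains a point $z'$ with $\Phi(z')\le c+\delta=u+2\delta$. ∎

### B.3 Proof of Theorem 2

We claim that for each $k\le K$, there is $z_k\in\mathcal X\cap B(p_k,2^{-k}D)$ with $\Phi(z_k)\le u_0+2k\delta$. For $k=0$, take a minimizer of $\Phi$. Lemma 5 gives the inductive step.

Since $\Phi$ is $L$-Lipschitz,
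$$\Phi(p_K)\le\Phi(z_K)+2^{-K}LD\le v+(2K+3)\delta+2^{-K}LD.$$
By Lemmas 4 and 5, the protocol uses $O(W(K+\log(2LD/\delta)))$ duels. Each takes $q$ rounds, and $W\le2D^2/\rho^2$. ∎

## C Localization in Low Dimension

**Theorem 3.** *Suppose Assumption 1 holds and $0<\epsilon\le Lr_0$. Let $J=\lfloor\log_2d\rfloor+1$. A deterministic independent protocol finds an $\epsilon$-saddle point in $O\big(dJ\log^2(20JLD/\epsilon)\big)$ rounds.*

Put $\delta=\epsilon/(20J)$ and $\theta=\delta/(LD)$. Let $\lambda$ be the least integer with $(1-1/e)^\lambda<\theta$, so that $\lambda=O(\log(1/\theta))$. In each round, the min-player loses if $f(x,y)\ge c$, and the max-player loses otherwise.

The *centroid rule* on a compact convex set $\mathcal K\subseteq\mathcal X$ maintains a subset of $\mathcal K$, initially all of it, and plays its centroid $x$. After a loss, it intersects the subset with $\{z:\langle a,z-x\rangle\le0\}$. Volumes and centroids are taken in the affine hull of $\mathcal K$. The subset keeps its dimension, because the centroid lies in its relative interior. The max-player's rule is symmetric.

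We use the theorem of Grünbaum (1960): a halfspace whose bounding hyperplane passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.

**Lemma 6.** *Let $\mathcal K$ have dimension $m$. Suppose some $z\in\mathcal K$ satisfies $f(z,y)\le c-2\delta$ for every $y$ against which the centroid rule loses. Then the rule loses at most $m\lambda$ times.*

**Proof.** Let $Z=z+\theta(\mathcal K-z)\subseteq\mathcal K$. At a loss against $y$, every $z'\in Z$ has $f(z',y)\le c-\delta$. Lemma 2(1) then gives $\langle a,x-z'\rangle\ge\delta/L>0$. So $Z$ survives the cut, and $a$ is not orthogonal to the affine hull of $\mathcal K$. In particular, no loss occurs if $m=0$. If $m\ge1$, then after $k$ losses Grünbaum's theorem gives $\theta^m\le(1-1/e)^k$, and hence $k\le m\lambda$. ∎

**Proof of Theorem 3.** A *window* now begins with the max-player restarting the centroid rule on $\mathcal Y$, and ends when it has lost $d_y\lambda+1$ times. By the counterpart of Lemma 6, no $w\in\mathcal Y$ earns at least $c+2\delta$ against all the points that the min-player used in the window. By (1), the convex hull $\mathcal C$ of those points satisfies
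$$\min_{\mathcal C}\Phi\le c+2\delta.\tag{9}$$

*Finding the value.* Run the centroid rules on $\mathcal X$ and $\mathcal Y$ until the max-player has lost $d_y\lambda+1$ times or the min-player has lost $d_x\lambda+1$ times. The first outcome gives $v\le c+2\delta$ by (9). The second gives $v\ge c-2\delta$ by Lemma 6. The bisection of Lemma 4, with $2\delta$ in place of $\delta$, thus finds $u_0\in[v,v+6\delta]$ in $O(d\lambda^2)$ rounds.

*Halving the dimension.* Suppose the min-player holds a compact convex set $\mathcal K\subseteq\mathcal X$ of dimension $m$, with $\min_{\mathcal K}\Phi\le u$. Run $2\lambda$ windows at threshold $c=u+2\delta$, during which the min-player follows the centroid rule on $\mathcal K$ without restarting.

By Lemma 6, the min-player loses at most $m\lambda$ times in total. In some window it therefore loses at most $\lfloor m/2\rfloor$ times, and so uses at most $\lfloor m/2\rfloor+1$ distinct points. Their hull $\mathcal K'$ has dimension at most $\lfloor m/2\rfloor$, and (9) gives $\min_{\mathcal K'}\Phi\le u+4\delta$. This step takes at most $m\lambda+2\lambda(d_y\lambda+1)=O(d\lambda^2)$ rounds.

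*Conclusion.* Start from $(\mathcal K,u)=(\mathcal X,u_0)$ and perform $J$ such steps. Since $2^J>d_x$, the final set is a single point $p$, and
$$\Phi(p)\le v+(6+4J)\delta\le v+\epsilon/2.$$
Repeating with the roles exchanged gives an $\epsilon$-saddle point after $O(Jd\lambda^2)$ rounds in total. ∎

## D Proofs from Section 5.1

**Proof of Proposition 2.** One round gives an interval of length $2LD$ that contains $v$, as in Lemma 4. Suppose the current interval has length $\Delta>\epsilon$. Apply the test of Lemma 4 at its midpoint, using the duel of Lemma 1(1) with $\delta=\Delta/4\le Lr_0$.

Either outcome confines $v$ to an interval of length $3\Delta/4$. The test takes at most $2(16L^2D^2/\Delta^2+1)=O(L^2D^2/\Delta^2)$ rounds. These bounds grow geometrically as the interval shrinks, so their sum over all tests with $\Delta>\epsilon$ is $O(L^2D^2/\epsilon^2)$. ∎
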